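\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\tr}{tr}

\title{Identifiability of Deep Generative Networks\\ with Unknown Noise and Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Generative Networks (DGNs) with a piecewise affine decoder and a Gaussian mixture prior are known to be identifiable up to an affine map. That guarantee compares two injective decoders under the same noise. A trained decoder, however, need not be injective, its latent dimension is a guess, and its noise is learned. We prove identifiability without any of these restrictions on the fitted model. First, we show that the output distribution of any piecewise affine DGN determines the Gaussians attached to its linear regions. We deduce that a ReLU network that maps a Gaussian mixture to a Gaussian mixture is affine, whatever its input and output dimensions. This settles the piecewise affine case of Linnik's problem on transformations that preserve normality. For data from a generic injective network, we then find exactly which latent dimensions and noise covariances admit a perfect fit. Every perfect fit of smallest latent dimension, and every perfect fit of largest noise, recovers the full noise covariance and recovers the decoder and the prior up to an affine map.
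\end{abstract}

\section{Introduction}

A Deep Generative Network (DGN) explains an observation as $x=g(z)+\epsilon$, where $z$ is a latent vector, $g$ is a neural decoder and $\epsilon$ is Gaussian noise \cite{kingma}. The inferred $z$ is widely used as a representation of $x$. This use presumes \emph{identifiability}: two models that generate the same distribution should have essentially the same latent variables. For general smooth decoders, they do not \cite{hyvarinen}.

There are two main remedies: (i) observing an auxiliary variable that modulates the prior \cite{khemakhem}, and (ii) restricting the form of the decoder and the prior. The central result of the second kind is due to Kivva, Rajendran, Ravikumar and Aragam \cite{kivva}. It states that an injective continuous piecewise affine (CPA) decoder and a Gaussian mixture prior are identifiable up to an affine map.

This guarantee constrains the \emph{fitted} model as well as the model that generated the data, and it does so in three ways. First, the fitted decoder must be injective, which ordinary training does not enforce. Second, and as a consequence, the fitted latent space cannot be larger than the true one, whose dimension is unknown. Third, the two models must share their noise distribution, although the noise is usually learned. Such hypotheses remain an obstacle in applications \cite{letzelter}. To our knowledge, it has been open whether they can be removed, even for noiseless data distributed as $\cN(0,1)$. In that case the question is whether a nonlinear ReLU network can turn a Gaussian vector into an exactly Gaussian scalar.

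{\bf\em In this paper, we remove all three restrictions. We identify the noise covariance, latent dimension, decoder and prior of a generic injective DGN against all CPA competitors with Gaussian mixture priors, of any depth, width and latent dimension.}

A competitor with spare latent coordinates can always use them to simulate part of the noise. We show that this is the only source of non-affine ambiguity. It disappears when one asks for the smallest latent dimension or for the largest noise.

Our contributions are the following.

{\bf [C1]} We prove that the output distribution of every CPA DGN determines its per-region Gaussians, together with the part of the distribution that each of them generates (Sec.~\ref{sec:types}). No injectivity or genericity is assumed.

{\bf [C2]} We prove that a CPA map that sends a nondegenerate Gaussian mixture to a Gaussian mixture is affine (Sec.~\ref{sec:linnik}). The map may reduce the dimension and need not be invertible anywhere.

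{\bf [C3]} For a generic injective DGN, we characterize the latent dimensions and noise covariances of all models that fit it exactly, and we describe all fits of minimal dimension or maximal noise (Secs.~\ref{sec:noise} and~\ref{sec:main}). We derive a consistent estimator for overparametrized architectures, and we show that the description does not extend to fits with less noise (Sec.~\ref{sec:limits}).

Complete proofs appear in the Supplementary Material.

\section{Background}
\label{sec:background}

{\bf Piecewise Affine Generative Models.}~
A map $g:\R^S\to\R^D$ is CPA if it is continuous and $\R^S$ is covered by finitely many closed convex polyhedra on each of which $g$ is affine. Networks built from affine layers, (leaky) ReLUs and max-pooling are CPA. Cutting along all the hyperplanes that define these polyhedra, we obtain a finite cover $\Omega$ by full-dimensional polyhedra with disjoint interiors, called \emph{regions}, such that
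\[
g(z)=A_\omega z+b_\omega\qquad\text{for all } z\in\omega,\ \omega\in\Omega .
\]
A \emph{model} is a triple $M=(p,g,\Sigma)$ with $g$ CPA, $\Sigma\succeq0$ and
\begin{equation}
p=\sum_{k=1}^K\pi_k\,\cN(\mu_k,\Lambda_k),\qquad \pi_k>0,\quad\Lambda_k\succ0 .
\label{eq:prior}
\end{equation}
It generates $x=g(z)+\epsilon$, where $z\sim p$ and $\epsilon\sim\cN(0,\Sigma)$ are independent. The standard Gaussian prior and the noiseless case are included. A second model $\wt M=(\wt p,\wt g,\wt\Sigma)$ is an \emph{exact fit} of $M$ if it generates the same distribution on $\R^D$. Its latent dimension $\wt S$, its number of mixture components and its number of regions are arbitrary.

We write $T_\#p$ for the image of $p$ under a map $T$, and $\gamma$ for the standard Gaussian measure in any dimension. The \emph{recession cone} of a nonempty polyhedron $P=\{z:Wz\le c\}$ is $\rec P=\{d:Wd\le0\}$.

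{\bf Identifiability of Generative Models.}~
The theorems of \cite{khemakhem,kivva} cancel a common noise distribution and then invert both decoders. In \cite{kivva}, invertibility on a small open set suffices to identify the prior, while global injectivity identifies the decoder. Wu \cite{wu} has recently treated non-injective and discontinuous piecewise affine decoders, under algebraic conditions on the symmetries of the decoder and the prior. We retain injectivity of the true decoder but place no such condition on the fitted model.

Unknown noise has been handled using additional structure. Examples are diagonal noise in linear factor analysis \cite{anderson}, noise with independent blocks \cite{gassiat}, dependence between observations \cite{halva}, and anchor features \cite{moran}. Our $\Sigma$ is an arbitrary positive semidefinite matrix. For oversized latent spaces, Dai and Wipf \cite{dai} argue that the variational objective switches off superfluous coordinates as the noise vanishes. For CPA decoders, we will see that an exact fit at the correct noise level already forces this.

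{\bf Transformations that Preserve Normality.}~
Linnik's problem asks which maps in a given class send a Gaussian vector to a Gaussian vector. It was first studied for polynomial and analytic maps \cite{linnik,kagan}. The answer depends strongly on the class. If $z\sim\cN(0,I_2)$, then both
\begin{equation}
\operatorname{sign}(z_2)\,z_1\qquad\text{and}\qquad \frac{2z_1z_2}{\sqrt{z_1^2+z_2^2}}
\label{eq:examples}
\end{equation}
are standard normal. The first map is piecewise linear but discontinuous. The second, due to Shepp \cite{shepp}, is Lipschitz and is a locally uniform limit of ReLU networks. A rigidity theorem for CPA maps must therefore use both continuity and the exact polyhedral structure.

\section{Per-Region Gaussians of Deep Generative Networks}

We first establish what the output distribution reveals about an arbitrary model. When every $A_\omega$ is square and invertible and there is no noise, the density of $x$ is locally a finite sum of Gaussians, and these can be read off by analytic continuation \cite{kivva}. Once a decoder collapses a latent direction, each Gaussian is multiplied by the probability of a polyhedron that moves with $x$. We must rule out cancellations among these products.

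\subsection{Recovering the Per-Region Gaussians from the Output Distribution}
\label{sec:types}

A \emph{cell} of a model is a pair $(k,\omega)$ consisting of a mixture component and a region. Its \emph{type} is
\[
\tau(k,\omega)=\big(A_\omega\mu_k+b_\omega,\ A_\omega\Lambda_kA_\omega^T+\Sigma\big).
\]
These are the mean and covariance that $x$ would have if component $k$ and the affine map of $\omega$ were used everywhere. Almost every draw from the model belongs to exactly one cell, and every cell has positive probability. Several cells may have the same type. For a pair $\tau=(m,C)$, define the measure
\[
\nu_\tau(B)=\Prob\big(x\in B\text{ and the cell of the draw has type }\tau\big).
\]
The distribution of $x$ is $\sum_\tau\nu_\tau$, and $\nu_\tau\neq0$ exactly when $\tau$ is the type of a cell.

Balestriero, Paris and Baraniuk \cite[Thm.~1]{balestriero} express the marginal density of a CPA DGN as a sum over regions of a Gaussian density times the Gaussian mass of the region. We need the Laplace transform version of this formula, which also covers singular covariances.

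\begin{lemma}
\label{lem:laplace}
Let $z_k\sim\cN(\mu_k,\Lambda_k)$. For all $\tau=(m,C)$ and $\xi\in\R^D$,
\[
\int e^{\xi^Tx}\,d\nu_\tau(x)=e^{\xi^Tm+\frac12\xi^TC\xi}\,G_\tau(\xi),\qquad
G_\tau(\xi)=\sum_{(k,\omega):\,\tau(k,\omega)=\tau}\pi_k\,\Prob\big(z_k+\Lambda_kA_\omega^T\xi\in\omega\big).
\]
\end{lemma}

Let $\cG$ be the real vector space spanned by the functions $\lambda\mapsto\gamma(P-\lambda u)$ on $\R$, where $P$ is a polyhedron in any dimension and $u$ is a vector. It contains the constants. After whitening each $z_k$, we see that it also contains $\lambda\mapsto G_\tau(\lambda\xi)$. Let $\cQ=\{\alpha\lambda^2+\beta\lambda:\alpha,\beta\in\R\}$.

\begin{lemma}
\label{lem:independence}
Let $q_1,\dots,q_J\in\cQ$ be distinct and let $f_1,\dots,f_J\in\cG$. If $\sum_je^{q_j}f_j=0$ on $\R$, then every $f_j$ is zero.
\end{lemma}

Comparing growth rates does not prove this lemma, because $f_j$ may itself decay like a Gaussian and conceal the factor $e^{q_j}$. Instead, we write the elements of $\cG$ as iterated integrals and use the fact that a Gaussian has no elementary antiderivative (Appendix~\ref{app:independence}). The two lemmas give our first theorem.

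\begin{thm}
\label{thm:types}
If $\wt M$ is an exact fit of $M$, then $\wt\nu_\tau=\nu_\tau$ for every $\tau$. In particular, the two models have the same set of types.
\end{thm}

Thus the distribution of $x$ determines the joint distribution of $x$ and its unobserved type. For example, consider noiseless models with standard Gaussian priors. All exact fits then have the same set of matrices $A_\omega A_\omega^T$, and hence the same Lipschitz constant, however many layers and latent coordinates they use.

\subsection{Networks that Preserve Gaussian Mixtures are Affine}
\label{sec:linnik}

We can now solve Linnik's problem for CPA maps, in a form that includes mixtures.

\begin{thm}
\label{thm:linnik}
Let $p$ be a Gaussian mixture on $\R^n$ as in \eqref{eq:prior}, and let $T:\R^n\to\R^{n'}$ be CPA. If $T_\#p$ is a finite mixture of possibly degenerate Gaussians, then $T$ is affine.
\end{thm}

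The proof treats one output coordinate at a time. Lemma~\ref{lem:independence} forces each $G_\tau$ to be a positive constant. It follows that $T$ increases at its maximal rate along one infinite ray and decreases at that rate along another. These rays trap $T$ between two affine functions, which turn out to be equal.

One consequence is that no CPA DGN with a Gaussian prior generates a mixture of two distinct Gaussians exactly. To see this, apply the theorem to $(z,y)\mapsto g(z)+\Sigma^{1/2}y$ with $y$ standard Gaussian.

\section{Identification of Deep Generative Networks}

We now fix a data-generating model $M$ and study its exact fits. We treat the noise and the latent dimension first, and then the decoder and the prior.

\subsection{Noise Covariance and Latent Dimension}
\label{sec:noise}

Some nonlinearity is needed to separate signal from noise. With a standard Gaussian prior and $g(z)=Az$, only $AA^T+\Sigma$ can be recovered. The following condition on a single type is enough.

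\begin{defn}
A type $\tau$ of $M$ is \emph{pointed} if the closed convex hull of the sets $g(\omega)$, taken over all cells $(k,\omega)$ of type $\tau$, contains no line. The model is \emph{pointed} if it has a pointed type.
\end{defn}

This property of a model does not depend on $\Sigma$. It holds whenever the decoder has bounded or nonnegative outputs, or is constant on some region. It also holds for generic injective networks.

\begin{prop}
\label{prop:generic}
Fix a prior $p$ and a fully connected architecture with at least one hidden layer, an affine output layer, and activation $t\mapsto\max(t,\eta t)$, where $0\le\eta<1$. For Lebesgue-almost all weights and biases, if $g$ is injective then $(p,g,\Sigma)$ is pointed. If $\eta>0$ and the widths are nondecreasing from input to output, then $g$ is injective for almost all weights and biases.
\end{prop}

The next theorem does not assume that either decoder is injective.

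\begin{thm}
\label{thm:noise}
Let $(m,C)$ be a pointed type of $M$. Every exact fit $\wt M$ of $M$ satisfies
\[
\wt\Sigma\preceq\Sigma\qquad\text{and}\qquad \wt S\ \ge\ \rank(C-\Sigma)+\rank(\Sigma-\wt\Sigma).
\]
In particular, two pointed models with the same output distribution have the same noise covariance.
\end{thm}

A fit therefore cannot overstate the noise in any direction, and each direction in which it understates the noise costs one latent coordinate. Unlike in linear factor analysis, $\Sigma$ need not be diagonal and $D$ need not exceed $S$.

\subsection{Decoder and Prior}
\label{sec:main}

Theorems~\ref{thm:linnik} and~\ref{thm:noise} combine into our main result.

\begin{thm}
\label{thm:main}
Let $M=(p,g,\Sigma)$ be a pointed model with latent dimension $S$ and injective decoder $g$.
\begin{enumerate}
\item[(a)] An exact fit with latent dimension $\wt S$ and noise covariance $\wt\Sigma$ exists if and only if
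\[
0\preceq\wt\Sigma\preceq\Sigma\qquad\text{and}\qquad\wt S\ge S+\rank(\Sigma-\wt\Sigma).
\]
\item[(b)] A model $(\wt p,\wt g,\Sigma)$, of any latent dimension $\wt S$, is an exact fit if and only if there is an affine surjection $T:\R^{\wt S}\to\R^S$ such that
\begin{equation}
\wt g=g\circ T\qquad\text{and}\qquad T_\#\wt p=p .
\label{eq:factor}
\end{equation}
This part does not require $M$ to be pointed.
\item[(c)] Every exact fit with $\wt S\le S$ has $\wt S=S$ and $\wt\Sigma=\Sigma$, and satisfies \eqref{eq:factor} with $T$ invertible.
\end{enumerate}
\end{thm}

We draw three conclusions. First, $S$ is the smallest latent dimension and $\Sigma$ is the largest noise covariance that are compatible with the data. Second, a fit with this largest noise ignores exactly $\wt S-S$ latent directions, and these directions are the same throughout the latent space. If both priors are standard Gaussian, then $T$ is a matrix with orthonormal rows. Third, under such a fit $(T(\wt z),x)$ has the same distribution as $(z,x)$ has under $M$. Hence
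\[
\E[z\mid x]=T\big(\E[\wt z\mid x]\big),
\]
so the true representation is an affine function of the learned one.

\subsection{Estimation and the Limits of Identification}
\label{sec:limits}

When the latent dimension is unknown, one can take a large architecture and prefer large noise among the models that fit the sample. Let $\{(p_\theta,g_\theta,\Sigma_\theta)\}_{\theta\in\Theta}$ be a family of models indexed by a compact metric space. Assume that $\Sigma_\theta$ is continuous in $\theta$ and that the output distribution is weakly continuous in $\theta$. A fixed ReLU architecture, with its weights, prior parameters and noise covariance in a compact set, is an example.

Let $F_\theta$ be the distribution function of the output, and let $F_N$ be the empirical distribution function of $N$ independent observations from $M$. Among all $\theta$ with $\|F_\theta-F_N\|_\infty\le N^{-1/3}$, choose $\hat\theta_N$ to maximize $\tr\Sigma_\theta$ to within $1/N$. If there is no such $\theta$, choose $\hat\theta_N$ arbitrarily.

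\begin{cor}
\label{cor:consistent}
Let $M$ be as in Theorem~\ref{thm:main}, and suppose that the family contains an exact fit with noise covariance $\Sigma$. Then, almost surely, $\Sigma_{\hat\theta_N}\to\Sigma$ and every limit point of $(\hat\theta_N)$ satisfies \eqref{eq:factor} for some affine surjection $T$.
\end{cor}

One might expect a fit with less noise to be merely the true decoder plus a linear term that supplies the missing noise. This is false already for one neuron.

\begin{prop}
\label{prop:exotic}
Let $S=D=1$, $p=\cN(0,1)$, $\Sigma=1$ and $g(z)=\max(z,\eta z)$ with $0<\eta<1$. This model is pointed and $g$ is injective. It has an exact fit with $\wt p=\cN(0,I_2)$ and $\wt\Sigma=0$ whose decoder is not of the form $g\circ T+B$ for any affine maps $T$ and $B$.
\end{prop}

\section{Conclusions}

We have shown that the affine identifiability of generic injective DGNs survives when the fitted model has an arbitrary CPA decoder, an unknown latent dimension and an unknown noise covariance. It suffices to select a fit of minimal dimension or maximal noise. The underlying facts, Theorems~\ref{thm:types} and~\ref{thm:linnik}, hold for all CPA networks.

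Several questions remain. Pointedness is sufficient for identifying the noise, but we have not found a necessary and sufficient condition. When the true decoder is not injective, we recover its types and, if it is pointed, its noise, but not the decoder itself. Finally, Corollary~\ref{cor:consistent} gives neither a rate nor an efficient algorithm. Any rate must depend on the size of the fitted network, because large networks approximate the second map in \eqref{eq:examples}.

\section*{Broader Impacts}

This work is theoretical. It gives conditions under which the latent variables of an overparametrized generative model are determined by the data. These conditions include a correctly specified model and an exact or asymptotically exact fit, so the results do not by themselves certify a representation learned from a finite sample.

\clearpage
\appendix
\begin{center}
{\LARGE Supplementary Material}
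\end{center}

\section{Gaussian Integrals over Moving Polyhedra}
\label{app:independence}

This appendix proves Lemma~\ref{lem:independence}. It uses three classical techniques: reducing a Gaussian integral over a polyhedron to its facets \cite{tallis}, Liouville's argument on integration in finite terms \cite{rosenlicht}, and the linear independence of iterated integrals \cite{chen,deneufchatel}. We prove each in the form that we need.

{\bf Iterated Integrals.}~
A \emph{letter} is a polynomial $a\in\cQ$ of degree exactly two, and a \emph{word} is a finite sequence of letters. We write $aw$ for the word $w$ preceded by the letter $a$. Define entire functions by
\[
I_\emptyset=1,\qquad I_{aw}(\lambda)=\int_0^\lambda e^{a(t)}I_w(t)\,dt .
\]

\begin{lemma}
\label{lem:iterated}
Every element of $\cG$ is a finite real linear combination of the functions $I_w$.
\end{lemma}

\begin{proof}
Let $\phi_n$ be the standard Gaussian density on $\R^n$, and let
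\[
\Gamma_{P,u}(\lambda)=\gamma(P-\lambda u)=\int_P\phi_n(z-\lambda u)\,dz .
\]
We use induction on $n$. The function is constant if $n=0$ or if $P$ has empty interior.

Otherwise, let each facet $F$ of $P$ lie in the hyperplane $\{v_F^Tz=c_F\}$, where $v_F$ is the outward unit normal. Let $u_F$ be the projection of $u$ onto $v_F^\perp\cong\R^{n-1}$. At a point $z=c_Fv_F+y$ of $F$, we have
\[
\phi_n(z-\lambda u)=\phi_1(c_F-\lambda v_F^Tu)\,\phi_{n-1}(y-\lambda u_F).
\]
Differentiate under the integral and apply the divergence theorem. Gaussian decay justifies both steps, also for unbounded $P$. We obtain
\[
\Gamma_{P,u}'(\lambda)=-\sum_F(v_F^Tu)\,\phi_1(c_F-\lambda v_F^Tu)\,\Gamma_{F-c_Fv_F,\,u_F}(\lambda).
\]
The terms with $v_F^Tu=0$ vanish. In every other term, the factor $\phi_1(\cdot)$ is a constant multiple of $e^{a(\lambda)}$ for a letter $a$. By induction, $\Gamma_{P,u}'$ is a linear combination of functions $e^aI_w$. Integrating from $0$ proves the claim.
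\end{proof}

{\bf A Differential Field.}~
Order the additive group $\cQ$ by declaring $q>0$ when $q(\lambda)\to+\infty$ as $\lambda\to+\infty$. This is a total order compatible with addition. The functions $e^q$, $q\in\cQ$, are linearly independent over the field $\R(\lambda)$ of rational functions, because in a nontrivial combination the term with the largest $q$ dominates at $+\infty$.

Let $\cE$ be the ring of finite sums $\sum_qr_qe^q$ with $r_q\in\R(\lambda)$, and let $\F$ be its field of fractions. We regard their elements as meromorphic functions on $\mathbb{C}$. Both are closed under differentiation.

\begin{lemma}
\label{lem:liouville}
Suppose that $f\in\F$ and $f'=\sum_ac_ae^a$, a finite sum over distinct letters with constant coefficients. Then every $c_a$ is zero.
\end{lemma}

\begin{proof}
The finitely many exponents that occur in $f$ and in the sum generate a subgroup of $\cQ$ isomorphic to some $\mathbb{Z}^j$. The elements of $\cE$ with exponents in this subgroup form a Laurent polynomial ring $\cE_0$ over $\R(\lambda)$. It is a unique factorization domain and is closed under differentiation.

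Write $f=U/V$ with $U,V\in\cE_0$ coprime. Since $f'\in\cE_0$ and $f'V^2=U'V-UV'$, the element $V$ divides $UV'$. Hence $V'=hV$ for some $h\in\cE_0$.

Every exponent of $V'$ is an exponent of $V$, because $(re^q)'=(r'+q'r)e^q$. If $h\ne0$, comparing the largest exponents in $V'=hV$ shows that all exponents of $h$ are at most $0$. Comparing the smallest shows that they are at least $0$. Thus $h\in\R(\lambda)$ in every case.

It follows that each term $re^q$ of $V$ separately solves $y'=hy$. Any two nonzero terms would then have a constant ratio, contrary to linear independence. So $V$ has a single term and is a unit, and $f\in\cE_0$.

Let $r\in\R(\lambda)$ be the coefficient of $e^a$ in $f$. Then $r'+a'r=c_a$. A complex pole of $r$ would give a pole of higher order on the left, so $r$ is a polynomial. If $r\neq0$, the left side has degree $\deg r+1\ge1$, which is impossible. Hence $r=0$ and $c_a=0$.
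\end{proof}

\begin{lemma}
\label{lem:chen}
The functions $I_w$ are linearly independent over $\F$.
\end{lemma}

\begin{proof}
Suppose there is a nontrivial finite relation $\sum_wf_wI_w=0$ with $f_w\in\F$. Choose one in which the greatest length $\ell$ of a word with nonzero coefficient is minimal. Subject to this, let the number of such words of length $\ell$ be minimal. Since $I_\emptyset=1$, we have $\ell\ge1$. After division, we may assume that $f_{w_0}=1$ for some word $w_0=a_0v$ of length $\ell$.

Differentiating the relation gives
\[
\sum_w\Big(f_w'+\sum_ae^af_{aw}\Big)I_w=0 .
\]
No word longer than $\ell$ occurs here. A word $w$ of length $\ell$ has coefficient $f_w'$, which vanishes for $w=w_0$. By minimality, all coefficients of the new relation vanish.

Therefore $f_w$ is constant for every word of length $\ell$. The coefficient of $I_v$ gives $f_v'=-\sum_af_{av}e^a$, where the $f_{av}$ are constants and $f_{a_0v}=1$. This contradicts Lemma~\ref{lem:liouville}.
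\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:independence}]
By Lemma~\ref{lem:iterated}, $f_j=\sum_wc_{j,w}I_w$ with real $c_{j,w}$. The hypothesis becomes
\[
\sum_w\Big(\sum_jc_{j,w}e^{q_j}\Big)I_w=0
\]
on $\R$, and hence on $\mathbb{C}$. Lemma~\ref{lem:chen} gives $\sum_jc_{j,w}e^{q_j}=0$ for every $w$. The $q_j$ are distinct, so all $c_{j,w}$ vanish.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:laplace}}

\begin{proof}
Completing the square shows that, for $z_k\sim\cN(\mu_k,\Lambda_k)$ and any $u\in\R^S$,
\[
\E\big[e^{u^Tz_k}\mathbf 1_{z_k\in\omega}\big]=e^{u^T\mu_k+\frac12u^T\Lambda_ku}\,\Prob(z_k+\Lambda_ku\in\omega).
\]
The contribution of the cell $(k,\omega)$ is this quantity at $u=A_\omega^T\xi$, multiplied by $\pi_ke^{\xi^Tb_\omega}$ and by $\E e^{\xi^T\epsilon}=e^{\xi^T\Sigma\xi/2}$. Sum over the cells of type $\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:types}}

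\begin{proof}
Let $\mathcal T$ be the finite set of types that occur in either model. If a type does not occur in a model, its function $G_\tau$ in that model is zero. By Lemma~\ref{lem:laplace}, for all $\xi\in\R^D$ and $\lambda\in\R$,
\[
\sum_{\tau=(m,C)\in\mathcal T}e^{\lambda\xi^Tm+\frac12\lambda^2\xi^TC\xi}\,\big(G_\tau(\lambda\xi)-\wt G_\tau(\lambda\xi)\big)=0 .
\]
Two distinct types give the same polynomial in the exponent only if $\xi$ is a zero of a certain nonzero linear or quadratic form. So the exponents are pairwise distinct for almost every $\xi$. For such $\xi$, Lemma~\ref{lem:independence} gives $G_\tau(\lambda\xi)=\wt G_\tau(\lambda\xi)$ for all $\lambda$ and $\tau$.

Taking $\lambda=1$ and using continuity, we get $G_\tau=\wt G_\tau$ on $\R^D$. The finite measures $\nu_\tau$ and $\wt\nu_\tau$ thus have the same everywhere finite Laplace transform, and so they are equal.
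\end{proof}

\subsection{Proof of Theorem~\ref{thm:linnik}}

\begin{proof}
Each coordinate of $T$ satisfies the hypothesis, so we may assume $n'=1$. Let $T_\omega(z)=a_\omega^Tz+b_\omega$ be the affine function on $\R^n$ that agrees with $T$ on the region $\omega$. In the model $(p,T,0)$, the cell $(k,\omega)$ has type $(T_\omega(\mu_k),\,a_\omega^T\Lambda_ka_\omega)$.

{\bf Step 1: every type has two infinite rays.}
The Laplace transform of $T_\#p$ is a combination of functions $e^q$, $q\in\cQ$, with constant coefficients. Comparing it with the expression in Lemma~\ref{lem:laplace}, and applying Lemma~\ref{lem:independence}, we find that
\[
G_\tau(\lambda)=\sum_{\tau(k,\omega)=\tau}\pi_k\,\Prob(z_k+\lambda\Lambda_ka_\omega\in\omega)
\]
is constant in $\lambda$ for every type $\tau$ of the model. Its value at $\lambda=0$ is positive.

If $d\notin\rec\omega$, then some defining inequality $v^Tz\le c$ of $\omega$ has $v^Td>0$, so $\Prob(z_k+\lambda d\in\omega)\to0$ as $\lambda\to+\infty$. Since $G_\tau$ tends to zero at neither end of the line, there are cells $(k,\omega)$ and $(k',\omega')$ of type $\tau$ with
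\begin{equation}
\Lambda_ka_\omega\in\rec\omega,\qquad-\Lambda_{k'}a_{\omega'}\in\rec\omega' .
\label{eq:rays}
\end{equation}

{\bf Step 2: an extremal type traps $T$.}
Let $s^2$ be the largest variance of any type. If $s=0$, then every $a_\omega$ is zero and $T$ is constant by continuity. Assume $s>0$. Let $m$ be the largest mean among the types of variance $s^2$, and choose the two cells in \eqref{eq:rays} for $\tau=(m,s^2)$.

Put $\|y\|_k=(y^T\Lambda_k^{-1}y)^{1/2}$. The slope $a$ of any region satisfies $a^T\Lambda_ka\le s^2$, and so $|a^Ty|\le s\|y\|_k$ for all $y$. Since $T$ is continuous, summing along segments shows that $T$ is $s$-Lipschitz for $\|\cdot\|_k$.

We now compare $T$ with its values far out on the ray, as is done with Busemann functions in \cite{cheeger}. Fix $z_0\in\omega$ and let $d=\Lambda_ka_\omega$. Then $\|d\|_k=s$, $a_\omega^Td=s^2$, and $z_0+td\in\omega$ for all $t\ge0$. For any $y\in\R^n$,
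\begin{align*}
T(z_0+y)&\ge T(z_0+td)-s\|td-y\|_k\\
&=T_\omega(z_0)+ts^2-s\sqrt{t^2s^2-2t\,a_\omega^Ty+\|y\|_k^2}.
\end{align*}
As $t\to\infty$, the right side tends to $T_\omega(z_0)+a_\omega^Ty=T_\omega(z_0+y)$. Thus $T\ge T_\omega$ everywhere. The same argument, applied to $-T$ and the cell $(k',\omega')$, gives $T\le T_{\omega'}$ everywhere.

{\bf Step 3: the two bounds agree.}
The affine function $T_{\omega'}-T_\omega$ is nonnegative on $\R^n$, so it is a constant $c\ge0$. The cell $(k,\omega')$ therefore has type $(m+c,s^2)$. By the choice of $m$, we have $c=0$. Hence $T=T_\omega$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

\begin{proof}
Let the layers have weights $W_\ell$ and biases $v_\ell$, for $\ell=1,\dots,L$. A \emph{pattern} $s=(J_1,\dots,J_{L-1})$ assigns to each hidden layer a diagonal matrix with diagonal entries in $\{\eta,1\}$. Replacing the activations by these matrices gives an affine map $g_s$.

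Let $\omega_s$ be the polyhedron on which the pre-activations of this affine network are nonnegative at the units with entry $1$ and nonpositive at the others. These polyhedra cover $\R^S$, and $g=g_s$ on $\omega_s$. Call $s$ \emph{live} if no $J_\ell$ is the zero matrix.

Let $s$ be live, let $s'\ne s$, and let $k,k'$ be any two components. We claim that $g_s(\mu_k)-g_{s'}(\mu_{k'})$ is not identically zero as a polynomial in the weights and biases. Let $\ell$ be the last layer at which the patterns differ, say at unit $j$. The derivative of this polynomial with respect to the $j$th entry of $v_\ell$ is
\[
\pm(1-\eta)\,W_LJ_{L-1}\cdots J_{\ell+1}W_{\ell+1}e_j ,
\]
where the matrix product is just $W_L$ if $\ell=L-1$. This vector is nonzero when all weights equal $1$, because the matrices $J_i$ are nonnegative and nonzero. The claim follows. Hence, outside a null set of parameters,
\begin{equation}
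g_s(\mu_k)\neq g_{s'}(\mu_{k'})\qquad\text{for all live }s,\text{ all }s'\neq s,\text{ and all }k,k'.
\label{eq:distinct}
\end{equation}

Suppose that \eqref{eq:distinct} holds and $g$ is injective. If $\omega_s$ is full-dimensional, then $g_s$ is injective, so $s$ is live and $W_1$ has rank $S$. By \eqref{eq:distinct}, distinct full-dimensional polyhedra $\omega_s$ carry distinct affine maps. They therefore have disjoint interiors and can serve as the regions. Again by \eqref{eq:distinct}, cells in different regions have different types.

A region contains no line. Indeed, each coordinate of $W_1z+v_1$ keeps one sign on the region, so the direction of such a line would lie in $\ker W_1=\{0\}$. The image of the region under the injective affine map $g_s$ is then a closed polyhedron with no line. So every type is pointed.

Finally, if the widths are nondecreasing, then almost every $W_\ell$ is injective. If also $\eta>0$, the activation is injective, and hence so is $g$.
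\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

We first record a standard Gaussian tail computation.

\begin{lemma}
\label{lem:tail}
Let $P\subset\R^n$ be a full-dimensional polyhedron and let $u\in\R^n$. There is a face $F$ of $\rec P$ such that
\[
\lim_{t\to\infty}\frac{2}{t^2}\log\int_Pe^{t\,u^Ty}\,d\gamma(y)=u^T\Pi_Fu ,
\]
where $\Pi_F$ is the orthogonal projector onto the linear span of $F$. Here the cone counts as one of its own faces.
\end{lemma}

\begin{proof}
Let $u^*$ be the point of $\rec P$ nearest to $u$, and let $\delta=\|u-u^*\|$. The integral equals $e^{t^2\|u\|^2/2}\gamma(P-tu)$.

A polyhedron is the sum of a bounded set and its recession cone. So every point of $P-tu$ has norm at least $t\delta-O(1)$, which gives $\log\gamma(P-tu)\le-t^2\delta^2/2+o(t^2)$. Conversely, if $B_0$ is a ball inside $P$, then $P-tu$ contains $B_0+t(u^*-u)$. This gives $\log\gamma(P-tu)\ge-t^2\delta^2/2-O(t)$. The limit therefore exists and equals $\|u\|^2-\delta^2$.

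Let $F$ be the face that contains $u^*$ in its relative interior. Then $u^*$ is a local, and hence global, minimizer of the distance to $u$ on the span of $F$. So $u^*=\Pi_Fu$, and $\|u\|^2-\delta^2=u^T\Pi_Fu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Put $\tau=(m,C)$ and $\Delta=\Sigma-\wt\Sigma$. Define
\[
\psi(\xi)=\log\E\big[e^{\xi^Tg(z)}\,\mathbf 1\{\text{the cell has type }\tau\}\big],
\]
and define $\wt\psi$ in the same way for $\wt M$. The noise is independent of the latent draw, so $\nu_\tau$ has Laplace transform $\exp(\psi(\xi)+\xi^T\Sigma\xi/2)$. By Theorem~\ref{thm:types}, $\tau$ is also a type of $\wt M$, and
\begin{equation}
\wt\psi(\xi)=\psi(\xi)+\tfrac12\,\xi^T\Delta\xi\qquad\text{for all }\xi\in\R^D .
\label{eq:psi}
\end{equation}
We compute the quadratic growth of $\wt\psi$ in two ways.

{\bf Using the true model.}
Let $H$ be the closed convex hull in the definition of a pointed type. The convex cone $\{\xi:\sup_{y\in H}\xi^Ty<\infty\}$ has a nonempty interior $U$. Otherwise it would be orthogonal to some $v\ne0$. Every closed half-space containing $H$ would then be invariant under translation along $v$, and $H$ would contain a line.

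For $\xi\in U$, we have $\psi(t\xi)=O(t)$ as $t\to\infty$. The upper bound holds because $\xi^Ty$ is bounded above on $H$. The lower bound is Jensen's inequality, conditional on the type being $\tau$. By \eqref{eq:psi},
\begin{equation}
\lim_{t\to\infty}2t^{-2}\,\wt\psi(t\xi)=\xi^T\Delta\xi\qquad\text{for all }\xi\in U .
\label{eq:rate}
\end{equation}

{\bf Using the fitted model.}
Index the cells of $\wt M$ of type $\tau$ by $i$, and write $\wt\pi_i$ for the corresponding mixture weights. If cell $i$ is $(k,\omega)$, substitute $\wt z=\wt\mu_k+\wt\Lambda_k^{1/2}y$. The region becomes a full-dimensional polyhedron $P_i\subset\R^{\wt S}$. On it the decoder is $y\mapsto m+B_iy$, where
\[
B_i=\wt A_\omega\wt\Lambda_k^{1/2}\in\R^{D\times\wt S},\qquad B_iB_i^T=C-\wt\Sigma .
\]
Consequently,
\[
e^{\wt\psi(t\xi)}=e^{t\xi^Tm}\sum_i\wt\pi_i\int_{P_i}e^{t(B_i^T\xi)^Ty}\,d\gamma(y).
\]
This is a finite sum of positive terms, so its quadratic growth rate is the largest of their rates. By Lemma~\ref{lem:tail} and \eqref{eq:rate}, for every $\xi\in U$ there are an index $i$ and a face $F$ of $\rec P_i$ such that
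\[
\xi^T\big(\Delta-B_i\Pi_FB_i^T\big)\xi=0 .
\]

{\bf Conclusion.}
There are finitely many pairs $(i,F)$, and the zero sets of finitely many nonzero quadratic forms cannot cover the open set $U$. Hence, for one pair,
\[
\Delta=B_i\Pi_FB_i^T\succeq0,\qquad C-\Sigma=B_iB_i^T-\Delta=B_i(I-\Pi_F)B_i^T .
\]
It follows that
\[
\rank\Delta+\rank(C-\Sigma)\le\rank\Pi_F+\rank(I-\Pi_F)=\wt S .
\]
If $\wt M$ is also pointed, exchanging the two models gives $\Delta\preceq0$, and so $\Delta=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $g$ is injective and the regions are full-dimensional, every $A_\omega$ has rank $S$.

(a) Every type $(m,C)$ of $M$ has $\rank(C-\Sigma)=S$, so the conditions are necessary by Theorem~\ref{thm:noise}. Conversely, if they hold, choose $B\in\R^{D\times(\wt S-S)}$ with $BB^T=\Sigma-\wt\Sigma$. The model with prior $p\otimes\cN(0,I_{\wt S-S})$, decoder $(z,y)\mapsto g(z)+By$ and noise covariance $\wt\Sigma$ is an exact fit.

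(b) Clearly \eqref{eq:factor} gives an exact fit. Conversely, let $(\wt p,\wt g,\Sigma)$ be an exact fit. The characteristic function of the noise has no zeros, so $\wt g_\#\wt p=g_\#p$.

The set $Y=g(\R^S)$ is the finite union of the closed polyhedra $g(\omega)$. The set $\wt g^{-1}(\R^D\setminus Y)$ is therefore open, and it has $\wt p$-measure zero. Since $\wt p$ has a positive density, this set is empty. So $T=g^{-1}\circ\wt g$ is defined on all of $\R^{\wt S}$, and it satisfies both equations in \eqref{eq:factor}.

The map $g^{-1}$ is affine on each of the finitely many closed sets $g(\omega)$. It is thus continuous on $Y$, and $T$ is continuous. Moreover, $T$ is affine on each polyhedron
\[
\{z\in\wt\omega:\wt A_{\wt\omega}z+\wt b_{\wt\omega}\in g(\omega)\},\qquad\omega\in\Omega,\ \wt\omega\in\wt\Omega,
\]
and these polyhedra cover $\R^{\wt S}$. Hence $T$ is a CPA map that sends the Gaussian mixture $\wt p$ to the Gaussian mixture $p$. By Theorem~\ref{thm:linnik}, it is affine. It is surjective because $p$ is not supported on a proper affine subspace.

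(c) If $\wt S\le S$, then (a) forces $\wt S=S$ and $\wt\Sigma=\Sigma$. Part (b) applies, and an affine surjection of $\R^S$ onto itself is invertible.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:consistent}}

\begin{proof}
Let $F$ be the distribution function of the data. The Vapnik--Chervonenkis inequality for lower orthants gives
\[
\Prob\big(\|F_N-F\|_\infty>\delta\big)\le8(N+1)^De^{-N\delta^2/32}.
\]
By the Borel--Cantelli lemma, almost surely $\|F_N-F\|_\infty\le N^{-1/3}$ for all large $N$. The exact fit with noise covariance $\Sigma$ is then among the candidates, so
\[
\|F_{\hat\theta_N}-F\|_\infty\le2N^{-1/3},\qquad\tr\Sigma_{\hat\theta_N}\ge\tr\Sigma-1/N .
\]
By the continuity assumptions, every limit point $\theta$ is an exact fit with $\tr\Sigma_\theta\ge\tr\Sigma$. Theorem~\ref{thm:main}(a) gives $\Sigma_\theta\preceq\Sigma$, so $\Sigma_\theta=\Sigma$. Theorem~\ref{thm:main}(b) now gives \eqref{eq:factor}. Since $\Theta$ is compact and all limit points have noise covariance $\Sigma$, we also have $\Sigma_{\hat\theta_N}\to\Sigma$.
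\end{proof}

\subsection{Proof of Proposition~\ref{prop:exotic}}

\begin{proof}
The decoder $g$ is strictly increasing. Its two regions have the distinct types $(0,2)$ and $(0,1+\eta^2)$, and their images are half-lines. So the model is pointed.

The data are distributed as $h(z)=g(z_1)+z_2$ with $z\sim\cN(0,I_2)$. In polar coordinates, $h=rf(\vartheta)$. The function $f$ has exactly two zeros on the circle. Both are simple, with one in the half-plane $z_1>0$ and one in $z_1<0$.

For small $\delta>0$, the set $\{|f|\le\delta\}$ therefore consists of an arc $I_+$ inside $z_1>0$ and an arc $I_-$ inside $z_1<0$. Going counterclockwise, $f$ rises from $-\delta$ to $\delta$ on $I_+$ and falls from $\delta$ to $-\delta$ on $I_-$. Let $J_+$ and $J_-$ be the two remaining arcs, so that the counterclockwise order is $I_+,J_+,I_-,J_-$.

Reassemble the circle from these four arcs, each carrying its values of $f$, in the order
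\[
I_-\text{ reversed},\quad J_+,\quad I_+\text{ reversed},\quad J_- .
\]
The endpoint values match, so the resulting function $\wt f$ is continuous. Put $\wt g=r\wt f(\vartheta)$. On each of four sectors, $\wt g$ is $h$ composed with an orthogonal map, and the images of the sectors under these maps tile the plane. Hence $\wt g$ is CPA, and $\wt g(z)$ has the same distribution as $h(z)$.

Around the unit circle, $\|\nabla\wt g\|^2$ switches between $1+\eta^2$ and $2$ six times. A function $g\circ T+B$ with $T$ and $B$ affine has at most two affine pieces, separated by a line, so its gradient changes at most twice around a circle. Thus $\wt g$ is not of this form.
\end{proof}

\end{document}
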